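# Random quadratic distance problems: exactness of the lowest sum-of-squares relaxation and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** The distance from the origin to a surface $w(x)=0$ in $\mathbb R^n$, with $w$ even of degree $2m$, can be bounded from below by sum-of-squares tests on forms of degree $2m$. This paper studies the bound as $n\to\infty$, when the nonconstant coefficients of $w$ are independent, centered, Gaussian or uniform, with unit variance. If $0<w(0)\le2$, then with probability tending to one the bound equals the true minimum, for all degrees at once. For each fixed $m\ge2$ and bounded $w(0)$, exactness is lost at a sharp threshold in $w(0)$, which stays bounded as $n$ grows. The conservatism for large fixed $w(0)$ is determined up to constants depending on $m$. On the same instances, the Positivstellensatz relaxation with a single multiplier returns zero with probability tending to one, whatever the degree of the multiplier.

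## I. Introduction

Several questions in control ask for the point of a polynomial surface that is nearest to the origin. Parametric stability margins and quadratic estimates of domains of attraction are standard examples [1], [2].

These problems are nonconvex, and they are usually relaxed by replacing nonnegative polynomials with sums of squares (SOS) [3], [4]. Chesi, Garulli, Tesi and Vicino [2] proposed the *H-relaxation*, which uses SOS tests of the same degree as the constraint. Garulli, Masi and Vicino [1] compared it with Positivstellensatz relaxations. They gave examples where it is conservative, yet found it exact on all of their 20000 random problems in four and five variables.

The available theory does not say whether this persists in high dimension. Under an Archimedean condition, generic problems are solved at some finite order of the SOS hierarchy [5], but the bounds on that order are far above the lowest one [6]. Exactness at low order is known for points close enough to a variety [7] and under strong enough regularization [8]. The closest result is that of Wang and Kılınç-Karzan [9, Prop. 4], who proved asymptotic exactness for the distance to an intersection of a fixed number of random *quadrics*. In degree four or more, the evidence points the other way. Few nonnegative forms in many variables are SOS [10], and the lowest SOS bound on the maximum of a random form is wrong by a power of $n$ [11], [12].

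The main result of this paper is that, for independent coefficients of the kind used in [1], the H-relaxation is exact with probability tending to one, in every degree. This model is critical: for fixed degree at least four, increasing $w(0)$ by a constant factor destroys exactness, and the transition is sharp.

A perturbation argument based on the spectral gap cannot give these results. After normalization, the quadratic part of $w$ has a gap of order $n^{-2/3}$, while the Gram matrices of the other parts have norm of order one. The key step is a Gram matrix adapted to the whole spectrum of the quadratic part. Its size is governed by the *average* of the inverse gaps, which stays bounded.

Section II describes the random model. Section III recalls the relaxations and constructs the certificates. Section IV contains the main results, and Section V concludes.

## II. Random quadratic distance problems

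A canonical quadratic distance problem [1], [2] is
$$c_{min}=\min\{\|x\|^2:\ w(x)=0\},\qquad w=w_0+\sum_{k=1}^m w_{2k},\tag{1}$$
where $w_0>0$ and $w_{2k}$ is a form of degree $2k$ in $x\in\mathbb R^n$. A general constraint $\bar w$ of degree $m$ is brought to this form by taking $w(x)=\bar w(x)\bar w(-x)$.

*Assumption 2.1:* For $k\ge1$, $w_{2k}=\sum_{|\alpha|=2k}\xi_\alpha x^\alpha$. The $\xi_\alpha$ are independent, and either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$.

We write "whp" for "with probability tending to one as $n\to\infty$", and $o_P,O_P$ for orders in probability. Constants $C$ are absolute, except that they may depend on $m$ when $m$ is fixed.

Let $g_\alpha$ be independent standard Gaussians, and put
$$N_\alpha=\frac{|\alpha|!}{\alpha!},\qquad G_k=\sum_{|\alpha|=2k}g_\alpha\sqrt{N_\alpha}\,x^\alpha,\qquad \vartheta_k=\frac{\sqrt{k!}}{(2k)!},\qquad b=1.1 .$$
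The form $G_k$ has the law of $G(x,\dots,x)$ for a tensor $G$ with independent standard Gaussian entries. This law is orthogonally invariant.

*Lemma 2.1:* For every set $\mathcal A$ of exponents of degree $2k$ and every convex function $\varphi$,
$$\mathbb E\varphi\Big(\sum_{\mathcal A}\xi_\alpha x^\alpha\Big)\le\mathbb E\varphi\Big(b\sum_{\mathcal A}g_\alpha x^\alpha\Big)\le\mathbb E\varphi(bG_k).$$
If all monomials in $\mathcal A$ are squarefree, $G_k$ may be replaced by $G_k/\sqrt{(2k)!}$.

*Proof:* The second inequality and its variant follow by adding an independent Gaussian form and using Jensen's inequality. For the first, by independence and symmetry, it suffices to show in the uniform case that
$$h(a)=\mathbb E(b_0g-a)_+-\mathbb E(\xi-a)_+\ge0\quad\text{on }[0,\sqrt3],\qquad b_0=\sqrt{3\pi/8}<b.$$
This holds because $h(0)=h'(0)=0$, $h(\sqrt3)>0$, and $h''$ is first positive and then negative. ◇

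Set $f_k=-n^{-k/2}w_{2k}$, and let $A$ be the symmetric matrix with $u'Au=2f_1(u)$. For $\|u\|=1$ and $c=2t/\sqrt n$,
$$w(\sqrt c\,u)=w_0-tF_t(u),\qquad F_t=u'Au+T_t,\qquad T_t=\sum_{k=2}^m2^kt^{k-1}f_k.\tag{2}$$
The matrix $A$ is a Wigner matrix with off-diagonal variance $1/n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues and $v$ a top unit eigenvector. Eigenvalue rigidity [13] and edge universality [14] give, whp,
$$|\lambda_1-2|\le n^{-0.6},\qquad \lambda_1-\lambda_2\ge n^{-0.7},\qquad \lambda_1-\lambda_j\ge C^{-1}(j/n)^{2/3}\quad(j\ge n^{0.1}).\tag{3}$$
Define $D=\lambda_1I-A$ and $Q=D+n^{-0.8}I$, and let $d_1\le\dots\le d_n$ be the eigenvalues of $Q$. Then, whp,
$$\sum_{j\le\delta n}\frac1{d_j}\le C\delta^{1/3}n\quad\Big(\frac1{\log n}\le\delta\le1\Big),\qquad \sum_{j=1}^n\frac1{d_j}=(1+o(1))\,n.\tag{4}$$
The first bound follows from (3). The second follows from the first, the semicircle law, and $\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-\lambda^2}}{2-\lambda}\,d\lambda=1$.

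## III. Convex relaxations

Write $f\preceq g$ if $g-f$ is SOS. When forms of different even degrees are added or compared, they are brought to a common degree by powers of $\|u\|^2$. This degree is $2m$ unless another is stated. An inequality valid in degree $2k\le2m$ remains valid in degree $2m$.

### A. The two relaxations

With $w(x;c)=\sum_{k=0}^m c^{k-m}\|x\|^{2(m-k)}w_{2k}(x)$, the H-relaxation and the P-relaxation of [1] are
$$\hat c^H_{min}=\sup\{\bar c:\ w(x;c)\text{ is SOS for all }c\in(0,\bar c]\},$$
$$\hat c^P_{min}=\sup\{c:\ \|x\|^2-c+pw\text{ is SOS for some polynomial }p\}.$$
Both are at most $c_{min}$.

Let $\mu_t=\max_{\|u\|=1}F_t(u)$, and regard $\Phi_t=\mu_t-F_t$ as a form of degree $2m$. By (2),
$$c^mw(u;c)=(w_0-t\mu_t)\|u\|^{2m}+t\,\Phi_t(u).\tag{5}$$
The number $t_{min}=\sqrt n\,c_{min}/2$ is the first solution of $t\mu_t=w_0$. If $\Phi_t$ is SOS for all $t\le t_{min}$, the H-relaxation is exact. If $\Phi_{t_{min}}$ is not SOS, it is not exact, because the SOS cone is closed.

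### B. Weighted Gram matrices

In the rest of this section $Q$ and $D$ denote general positive semidefinite matrices. For a form $f$ of degree $2k$, define
$$\|f\|_Q=\inf\{\|X\|:\ X=X',\ f=\langle U_k,XU_k\rangle\},\qquad U_k=Q^{1/2}u\otimes u^{\otimes(k-1)},$$
where $\|X\|$ is the operator norm. This is a norm when $Q$ is definite, and $\pm f\preceq\|f\|_Q\,u'Qu$ in degree $2k$.

A *flattening* of a tensor is the matrix obtained by dividing its slots into two groups.

*Lemma 3.1:* Suppose that a tensor $Z$ of order $2k$ has a flattening of norm at most $\zeta$, with $k$ slots in each group. Suppose that $\|B_iu\|^2\le\beta_i^2\,u'Qu$ for one slot in each group, and $\|B_i\|\le\beta_i$ for the other slots. Then
$$\|Z(B_1u,\dots,B_{2k}u)\|_Q\le\zeta\prod_i\beta_i .$$

*Proof:* In the two distinguished slots, write $B_i=C_iQ^{1/2}$ with $\|C_i\|\le\beta_i$. Absorb these $C_i$ and the remaining $B_i$ into the flattening, and symmetrize it. ◇

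For a centered Gaussian symmetric matrix $X$ of order $N$, put $\sigma^2=\|\mathbb EX^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. Bandeira, Boedihardjo and van Handel [15] proved that
$$\mathbb E\|X\|\le2\sigma+C\sqrt{\sigma\nu}\,(\log N)^{3/4}\le3\sigma+C\nu(\log N)^{3/2}.\tag{6}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\|\le\nu^2$. Nonsymmetric matrices are treated by symmetric dilation.

For $I,J\in\{1,\dots,n\}^k$, let $u_I=u_{i_1}\cdots u_{i_k}$. Let $N_I$ and $N_{IJ}$ count the distinct rearrangements of $I$ and of $(I,J)$. The next lemma is the key estimate.

*Lemma 3.2:* Let $k\ge2$ and $Q=\operatorname{diag}(d_j)$, with $0<d_1\le\dots\le d_n$. Let $G_k^\Omega$ be the part of $G_k$ supported on a set $\Omega$ of monomials. Then $\|G_k^\Omega\|_Q\le\|X\|$ for a centered Gaussian symmetric matrix $X$ of order $n^k$ with
$$\nu\le\frac3{2d_1},\qquad \sigma^2\le\frac94\max_I\sum_{J:\ u_Iu_J\in\Omega}\frac{N_I}{N_{IJ}}\,\frac1{d_{j_1}d_{j_2}}.\tag{7}$$

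*Proof:* Let $K$ be diagonal with entries $K_I=\frac1k\sum_pd_{i_p}$, and put $e_2(I)=\sum_{p<q}d_{i_p}d_{i_q}$. The mean of $K_IK_J$ over all permutations of the $2k$ entries of $(I,J)$ is
$$e_{IJ}=\frac{e_2(I)+e_2(J)+k^2K_IK_J}{k(2k-1)}.$$
Let $Z$ be the symmetric tensor of $G_k^\Omega$, so that $Z_{IJ}=g_\alpha/\sqrt{N_\alpha}$ when $u_Iu_J=u^\alpha\in\Omega$. Define
$$X_{IJ}=\omega_{IJ}Z_{IJ},\qquad \omega_{IJ}=\sqrt{K_IK_J}\,/\,e_{IJ}.$$
Averaging over permutations gives $\langle K^{1/2}u^{\otimes k},XK^{1/2}u^{\otimes k}\rangle=G_k^\Omega(u)$. For a symmetric tensor $s$ one has $\|K^{1/2}s\|=\|(Q^{1/2}\otimes I)s\|$. Hence $K^{1/2}u^{\otimes k}$ is the image of $U_k$ under a fixed contraction, and $\|G_k^\Omega\|_Q\le\|X\|$.

The inequalities between the arithmetic, geometric and harmonic means give
$$\omega_{IJ}^2\le\frac{(2k-1)^2}{4e_2(J)}\le\frac94\binom k2^{-1}\sum_{p<q}\frac1{d_{j_p}d_{j_q}}.\tag{8}$$
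The map $(g_\alpha)\mapsto Z$ is a contraction into the Frobenius norm, so $\nu\le\max\omega_{IJ}\le 3/(2d_1)$. The matrix $\mathbb EX^2$ has one constant diagonal block for each rearrangement class of $I$, and is zero elsewhere. That block has norm $N_I\sum_{J:\,u_Iu_J\in\Omega}\omega_{IJ}^2/N_{IJ}$. Now use (8) and the symmetry of the sum in the entries of $J$. ◇

### C. Certificates at the true optimum

An exact certificate must vanish at the optimum, which depends on all the coefficients. The following deterministic statement recenters a weighted Gram representation at that point.

*Proposition 3.1:* Suppose that $Dv=0$ for a unit vector $v$, and that all other eigenvalues of $D$ are at least $\Delta>0$. Let $Q=D+\varepsilon^2I$, with $0<\rho:=\varepsilon/\sqrt\Delta\le1/6$. Let $T=\sum_{k=1}^m\langle U_k,X_kU_k\rangle$ satisfy $|T(u)|\le0.9\,u'Qu$ on the unit sphere.

Let $T-u'Du$ attain its maximum $\mu$ on that sphere at $u_*$, and put
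$$\Phi=\mu+u'Du-T,\quad a=u_*'u,\quad z=u-au_*,\quad q_*=z'Qz,\quad V_k=Q^{1/2}z\otimes u^{\otimes(k-1)}.$$
Then $|\mu|\le\varepsilon^2$, $\min_\pm\|u_*\pm v\|\le C\rho$, $\varepsilon^2\|z\|^2\le2\rho^2q_*$, and
$$\pm\Big(\Phi-q_*+\sum_k\langle V_k,X_kV_k\rangle\Big)\preceq C\rho\Big(1+\sum_kk^2\|X_k\|\Big)q_*.\tag{9}$$

*Proof:* On the sphere, $T-u'Du$ is at most $0.9\varepsilon^2$, and at $v$ it is at least $-0.9\varepsilon^2$. This bounds $\mu$. Also
$$u_*'Du_*\le T(u_*)-T(v)\le0.9(u_*'Du_*+2\varepsilon^2),$$
so $u_*'Du_*\le18\varepsilon^2$ and $\|Q^{1/2}u_*\|\le5\varepsilon$. The squared sine of the angle between $u_*$ and $v$ is therefore at most $18\rho^2\le1/2$, and $z'Dz\ge\Delta\|z\|^2/2$. It remains to prove (9).

For a form $f$ of degree $2k$, set
$$\mathcal Rf=f-\big(f(u_*)a^2+a\,\nabla f(u_*)'z\big)\|u\|^{2k-2}.$$
This linear operation commutes with multiplication by $\|u\|^2$. It fixes every form whose value and gradient vanish at $u_*$, including $\Phi$. Hence
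$$\Phi=(\mu-\varepsilon^2)\|z\|^2+q_*-\mathcal RT.$$
Call a form *small* if it lies between $-Ck^2\rho\,q_*$ and $Ck^2\rho\,q_*$ in the order $\preceq$. It suffices to show that $\mathcal Rf-\langle V_k,XV_k\rangle$ is small when $f=\langle U_k,XU_k\rangle$ and $\|X\|\le1$. We use Lemma 3.1 with the quadratic form $q_*$.

Write $U_k=V_k+W+a^kY$, where
$$Y=Q^{1/2}u_*\otimes u_*^{\otimes(k-1)},\qquad W=aQ^{1/2}u_*\otimes\big(u^{\otimes(k-1)}-(au_*)^{\otimes(k-1)}\big).$$
Then $f=\langle V_k+W,X(V_k+W)\rangle+h$, with
$$h=2a^k\langle XY,U_k\rangle-a^{2k}\langle Y,XY\rangle.$$
By telescoping, $W$ is a sum of $k-1$ tensor products, each with a factor $aQ^{1/2}u_*$ and a factor $z$. So $2\langle V_k,XW\rangle+\langle W,XW\rangle$ is small. This form and $\langle V_k,XV_k\rangle$ are fixed by $\mathcal R$.

The first term of $h$ is $Z(Q^{1/2}u,u,\dots,u)$, where $Z=2XY\otimes u_*^{\otimes k}$. The Frobenius norm of $Z$, and hence the norm of every flattening, is at most $10\varepsilon$. Substitute $u=au_*+z$, and group the terms of degree at least two in $z$ by the first two slots containing $z$. There are at most $2k^2$ groups. Each is bounded by $C\rho\,q_*$ if the first slot contains $z$, and by $C\rho^2q_*$ otherwise. Their sum is small and is fixed by $\mathcal R$.

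What remains of $h$ is $r_0a^{2k}+a^{2k-1}l(z)$, where $|r_0|\le C\varepsilon^2$ and $l$ is linear with $|l(z)|\le Ck\varepsilon\sqrt{q_*}$. Its image under $\mathcal R$ is
$$-\big(r_0a^2+a\,l(z)\big)\|z\|^2\sum_{i+j=k-2}a^{2i}\|u\|^{2j}.$$
In degree four, $\pm r_0a^2\|z\|^2\preceq C\rho^2q_*$, and Lemma 3.1 gives $\pm\langle l(z)z,az\rangle\preceq Ck\rho\,q_*$. Each of the $k-1$ factors $a^{2i}\|u\|^{2j}$ lies between $0$ and $\|u\|^{2k-4}$ in the order $\preceq$. Thus this image is small too. ◇

## IV. Exactness and conservatism

From now on, $D$ and $Q$ are the matrices of Section II. Except in the proofs of Lemma 4.2 and Theorem 4.3, expectations are conditional on a matrix $A$ satisfying (3) and (4).

### A. Exactness of the H-relaxation

*Theorem 4.1:* Under Assumption 2.1, whp, $\hat c^H_{min}=c_{min}$ simultaneously for all $m\ge2$ and all $w_0\in(0,2]$.

After multiplication by $\sqrt3$, this covers nonconstant coefficients uniform on $[-1,1]$ and $w_0\in(0,1]$. This is the distribution of [1, Sec. IV-C], without the adjustment made there to force a real zero.

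The proof rests on the following bound.

*Proposition 4.1:* For every fixed $R>0$,
$$\sum_{k\ge2}R^k\big(\|f_k\|_Q-3b\vartheta_k\big)_+=o_P(1).$$

*Proof:* Let $1/\log n\le\delta\le1$. Let $\Pi$ be the projection onto the eigenvectors of $A$ with index $j>\delta n$, and put $y=\Pi u$. Split a form as $f=f^e+f^b$, where the *edge part* $f^e$ collects the terms of degree at most one in $y$ and the *bulk part* $f^b$ collects the rest. Put $r_{n,k}=Cn^{0.8-k/2}(k\log n)^{3/2}$, so that $\sum_{k\ge2}R^kk^2r_{n,k}\to0$.

*Edge parts.* Apply Lemma 2.1, and then Lemma 3.2 in the eigenbasis of $A$. Every $J$ occurring in (7) has at most one entry above $\delta n$. By (4) and $N_I\le N_{IJ}$, the sum in (7) is at most $2kn(C\delta^{1/3}n)^{k-1}$. Thus (6) gives
$$\mathbb E\|f_k^e\|_Q\le(C\delta^{1/6})^{k-1}+r_{n,k}.\tag{10}$$
The same bound holds if a fixed set of the $\xi_\alpha$ is replaced by zeros, or if further monomials in the eigenbasis are deleted.

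*Bulk parts.* Suppose $f(u)=Z(u,\dots,u)$, with $Z$ not necessarily symmetric. Let $\|Z\|_*$ be the largest norm of a flattening with $k$ slots in each group that separates slots 1 and 2. Grouping by the first two slots containing $y$ writes $f^b$ as a sum of $\binom{2k}2$ terms. Since $k\ge2$, some such flattening also separates those two slots. Lemma 3.1 and (3) give
$$\|f^b\|_\Pi\le2k^2\|Z\|_*,\qquad\|f^b\|_Q\le C\delta^{-2/3}k^2\|Z\|_*.\tag{11}$$

The symmetric tensor of $\sum g_\alpha x^\alpha$ has entries $g_\alpha/N_\alpha$. Since $N_IN_J\le N_{IJ}$, its flattening has $\nu\le1$ and
$$\sigma^2=\max_I\sum_J\frac{N_I}{N_{IJ}^2}\le\sum_J\frac1{N_J}=\binom{n+k-1}k.$$
So the symmetric tensor $Z_k$ of $f_k$ satisfies
$$\mathbb E\|Z_k\|_*\le C(e/k+e/n)^{k/2}+r_{n,k}.\tag{12}$$

*Fixed degree.* Fix $k$. In the original coordinates, split $f_k=f_k^{sf}+f_k^{rep}$ into its squarefree part and the rest.

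Represent $f_k^{rep}$ by a tensor $Z$ that assigns each monomial to a single entry with $i_1=i_2$. A flattening separating slots 1 and 2 has independent entries, with at most $n^{k-1}$ nonzero ones in each row and column. By Lemma 2.1 and (6), $\mathbb E\|Z\|_*=O(n^{-1/2})$.

For $f_k^{sf}$, apply Lemma 3.2 with all monomials. If the entries of $J$ are distinct and do not occur in $I$, then $N_I/N_{IJ}=k!/(2k)!$. The other $J$ contribute $O(n^{k-1}/d_1)=o(n^k)$ to (7). By (4), the matrix associated with $n^{-k/2}G_k/\sqrt{(2k)!}$ has
$$\sigma\le\tfrac32\vartheta_k+o(1),\qquad\nu=O(n^{-0.2}).$$
Use (6), the variance bound, and Lemma 2.1 with the convex function $(\|\cdot\|_Q-3b\vartheta_k)_+$. This gives $\mathbb E(\|f_k^{sf}\|_Q-3b\vartheta_k)_+\to0$.

*Summation.* For $k\le k_0$, write $f_k=f_k^{sf}+(f_k^{rep})^e+(f_k^{rep})^b$. For $k>k_0$, write $f_k=f_k^e+f_k^b$. Apply the preceding bounds, and let $n\to\infty$, then $k_0\to\infty$, and then $\delta\to0$. The expectation of the stated sum tends to zero. ◇

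*Proof of Theorem 4.1:* The series $\sum_{k\ge2}2.02^{k-1}\vartheta_k$ has first term below $0.1191$ and consecutive ratios below $0.117$. Its sum times $6b$ is therefore below $0.891$. By Proposition 4.1, whp, for all $t\le1.01$,
$$\sum_{k\ge2}2^kt^{k-1}\|f_k\|_Q\le0.9,\qquad\sum_{k\ge2}k^22^kt^{k-1}\|f_k\|_Q\le C.\tag{13}$$
Apply Proposition 3.1 to $T_t$ with $\varepsilon^2=n^{-0.8}$ and $\Delta=n^{-0.7}$, so that $\rho=n^{-0.05}$. For large $n$, all $m$ and all $t\le1.01$, it gives
$$\Phi_t\succeq(0.1-C\rho)\,q_*\succeq0,\qquad|\mu_t-\lambda_1|\le n^{-0.8}.$$
At $t=1.01$ we have $t\mu_t>2\ge w_0$. Thus $t_{min}<1.01$, and (5) proves exactness. ◇

When the constraint also has random terms of odd degree, the relevant spectral gap is of order one and the argument is shorter.

*Proposition 4.2:* Fix $m\ge2$. Let all coefficients of a polynomial $\bar w$ of degree $m$ be independent, with one of the laws in Assumption 2.1. Then, whp, the H-relaxation is exact for $w(x)=\bar w(x)\bar w(-x)$.

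*Proof:* Let $h_j$ be $n^{-j/2}$ times the part of $\bar w$ of degree $j$. Then $h_1=\ell'u$, with $\|\ell\|=1+o_P(1)$. On the unit sphere,
$$w(ru/\sqrt n)=h_0^2-r^2\big((\ell'u)^2+T\big),$$
where $T$ is a sum of terms $\pm r^{i+j-2}h_ih_j$ with $i+j$ even and $\max(i,j)\ge2$.

Assign each monomial of $h_j$ to one tensor entry. This tensor has Frobenius norm $O_P(1)$. By Gaussian comparison and (6), each flattening with two nonempty groups has norm $O_P(n^{-1/2})$. Flattening $h_ih_j$ into equal groups so as to cut a factor of degree at least two gives $\|h_ih_j\|_I=O_P(n^{-1/2})$.

Apply Proposition 3.1 with $\|\ell\|^2I-\ell\ell'$ in place of $D$ and $\varepsilon^2=n^{-1/4}$. Uniformly for $r\le2|h_0|+1$, one can take $\|X_k\|=O_P(n^{-1/4})$, so $\Phi$ is SOS whp. The first zero of $w$ occurs in this range of $r$ whp, and the conclusion follows as in (5). ◇

### B. Conservatism of the H-relaxation

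In this subsection and the next, $m\ge2$ is fixed, and edge and bulk parts refer to $\delta=1/\log n$.

*Theorem 4.2:* Under Assumption 2.1, for fixed $w_0\ge1$, one has $\sqrt n\,c_{min}=w_0+o_P(1)$ and, whp,
$$C^{-1}w_0^{1/m}\le\sqrt n\,\hat c^H_{min}\le(3w_0/\vartheta_m)^{1/m},$$
where $C$ depends only on $m$.

Thus $\hat c^H_{min}/c_{min}$ is of order $w_0^{-1+1/m}$. The terms of degree above two do not affect the true minimum to leading order, but for large $w_0$ they determine the order of its relaxation.

*Lemma 4.1:* Uniformly for bounded $t$ and unit $u$, $|T_t(u)|\le o_P(1)\,u'Qu$. Consequently $\mu_t=2+o_P(1)$, and $t_{min}=(1+o_P(1))\,w_0/2$ for bounded $w_0$.

*Proof:* The edge parts are covered by (10). By Lemma 2.1 and a net argument on the sphere, the supremum of $|Z_k|$ over $2k$-tuples of unit vectors is $O_P(n^{(1-k)/2})$. The expansion used for (11) gives
$$|f_k^b(u)|\le O_P(n^{-1/2})\|y\|^2\le o_P(1)\,u'Qu.\qquad◇$$

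The next construction perturbs Gaussian moments, following [11], [12].

*Lemma 4.2:* Whp there is a linear functional $L$ on forms of degree $2m$ that is nonnegative on squares, equals the spherical average on multiples of $\|u\|^2$, and satisfies $L(f_m)\ge0.4\,\vartheta_m$. Moreover $L(f_k)=o_P(1)$ for $1\le k<m$.

*Proof:* Let $L_0(f)=\mathbb Ef(g)$ for a standard Gaussian vector $g$. For a form $p$ of degree $m$, its top Hermite component gives $L_0(p^2)\ge\sum_\beta p_\beta^2$.

Let $L_1(u^\alpha)=-\xi_\alpha$ for squarefree monomials, and $L_1(u^\alpha)=0$ otherwise. Then $L_1$ vanishes on multiples of $\|u\|^2$. Put $M=(L_1(u^{\beta+\gamma}))_{|\beta|=|\gamma|=m}$. The Gaussian version of $M$ has $\sigma^2\le n^m/m!$ and $\nu=O(1)$. As above, $\|M\|\le(2b+o_P(1))\sqrt{n^m/m!}$.

The functional
$$L=\frac{L_0+L_1/\|M\|}{L_0(\|u\|^{2m})}$$
is nonnegative on squares, and its denominator is $(1+o(1))n^m$. The spherical average of each $f_k$ is centered with variance at most $n^{-k}$. By the law of large numbers, $L_1(f_m)=(1+o_P(1))\,n^{3m/2}/(2m)!$. Hence $L(f_m)\ge\vartheta_m/(2b)-o_P(1)$. ◇

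*Proof of Theorem 4.2:* The claim on $c_{min}$ is in Lemma 4.1. At $2t=(3w_0/\vartheta_m)^{1/m}$, Lemma 4.2 gives $L(w_0-tF_t)\le-0.2w_0+o_P(1)$, so the SOS test fails whp.

By Proposition 4.1 and $\|A\|\le3$, whp $\pm f_k\preceq C$ for all $k\le m$. The test therefore succeeds whenever $C\sum_{k=1}^m(2t)^k\le w_0$, which gives the lower bound. ◇

### C. A sharp threshold

*Theorem 4.3:* Fix $m\ge2$ and one of the laws in Assumption 2.1. There are deterministic numbers $\kappa_n$, with
$$2\le\kappa_n\le(3/\vartheta_m)^{1/(m-1)},$$
such that for every $\eta\in(0,1)$ and every bounded deterministic sequence $w_0=w_0(n)>0$:

a) if $w_0\le(1-\eta)\kappa_n$, then $\hat c^H_{min}=c_{min}$ whp;

b) if $w_0\ge(1+\eta)\kappa_n$, then $\hat c^H_{min}<c_{min}$ whp.

The proof expresses exactness through a Lipschitz function of the coefficients. For a positive semidefinite $M$, let
$$\Gamma_M(T)=\inf\{s\ge0:\ T\preceq s\,u'Mu\}.$$
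Define $\Gamma^+_M(T)$ in the same way, but homogenize each term with powers of $u_0^2+\|u\|^2$, where $u_0$ is an additional variable. Both functions are sublinear in $T$. Put
$$\tilde Q=(2I-A)_++n^{-0.4}I,\qquad\Gamma(t)=\Gamma^+_{\tilde Q}(T_t).$$
By (3), $D\le Q\le\tilde Q$ whp.

Let $\Pi_1$ be the projection onto the eigenvectors with index $j>\sqrt n$, and write $f^\sharp(u)=f(\Pi_1u)$.

*Lemma 4.3:* For $2\le k\le m$, one has $\pm(f_k^b-f_k^\sharp)\preceq o_P(1)\,u'Du$ in degree $2k$.

*Proof:* Write $f_k^b-f_k^\sharp=(f_k-f_k^\sharp)^b-(f_k^\sharp)^e$. The last form has $Q$-norm $o_P(1)$ by (10), and it depends only on $\Pi_1u$. Since $\Pi_1Q\Pi_1\le2D$, it satisfies the required bound.

The least $s$ with $\pm(f-f^\sharp)^b\preceq s\|y\|^2$ in degree $2k$ is a seminorm of $f$. By Lemma 2.1, it suffices to estimate it for $f=n^{-k/2}G(u,\dots,u)$, with $G$ a Gaussian tensor in the eigenbasis. Split $u$ into $(I-\Pi_1)u$, $(\Pi_1-\Pi)u$ and $y$. This leaves at most $3^{2k}$ terms, each with at least one slot containing $(I-\Pi_1)u$ and two containing $y$.

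Apart from the factor $n^{-k/2}$, each term can be written as
$$\sum_{i=1}^pV_i\,(y'H_iW),\qquad p\le n^{k-1/2}.$$
Here $V$ is the tensor product of $k$ slots, among them $(I-\Pi_1)u$ and $y$. The vector $W$ is the product of $k-1$ other slots, and the $H_i$ are independent standard Gaussian $n\times n^{k-1}$ matrices.

We use the Cauchy–Schwarz and reflattening argument of [12]. With $H=\sum_iH_i\otimes H_i'$,
$$\sum_i(y'H_iW)^2=\langle y\otimes W,\,H(W\otimes y)\rangle\preceq\|H\|\,\|y\|^2\|W\|^2.$$
So each term lies between $\pm\|H\|^{1/2}\|y\|^2\|u\|^{2k-2}$ in the order $\preceq$.

For a sum $\Sigma$ of independent centered matrices $\Sigma_i$ of order $N$, Tropp [16] gives
$$\mathbb E\|\Sigma\|\le C\sqrt{\log N}\,\max(\|\mathbb E\Sigma\Sigma'\|,\|\mathbb E\Sigma'\Sigma\|)^{1/2}+C\log N\,\big(\mathbb E\max_i\|\Sigma_i\|^2\big)^{1/2}.$$
In our case $\|\mathbb EH\|=p$, $\mathbb E(H_iH_i'\otimes H_i'H_i)=(n^k+2)I$, and $\mathbb E\max_i\|H_i\|^4=O(n^{2k-2})$. Hence $\mathbb E\|H\|=O(n^{k-1/4}\log n)$, and the seminorm is $O_P(n^{-1/8}\log n)$. Finally, $\|y\|^2\le C(\log n)\,u'Du$. ◇

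*Proposition 4.3:* For fixed $\eta>0$ and $\bar t$, whp, for all $t\le\bar t$,
$$\Gamma(t)\le1-\eta\ \Longrightarrow\ \Phi_t\text{ is SOS}\ \Longrightarrow\ \Gamma(t)\le1+\eta.$$

*Proof:* We first prove this with $\Gamma_D(T_t^b)$ in place of $\Gamma(t)$. Lemma 4.1 allows us to apply Proposition 3.1. By (10), the edge parts contribute $o_P(1)q_*$ to (9). By (11) and (12),
$$2^kt^{k-1}f_k^b=\langle U_k,X_kU_k\rangle,\qquad\|X_k\|=O_P(\log n),\qquad X_k=(\Pi\otimes I)X_k(\Pi\otimes I).$$

Choose the sign of $v$ so that $\|v-u_*\|\le C\rho$, and define $Su=av+z$. Then $\|S-I\|\le C\rho$, $\Pi Su=\Pi z$, and $(Su)'D(Su)=z'Dz$. Thus $2^kt^{k-1}f_k^b(Su)$ is obtained from $\langle V_k,X_kV_k\rangle$ by changing each factor $u$ to $Su$ and leaving $Q^{1/2}z$ fixed.

Make these changes one factor at a time, including the homogenizing factors, and apply Lemma 3.1. For the forms $\Lambda=u'Du$ and $\Psi=\Lambda-T_t^b$, both taken in degree $2m$, we obtain
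$$\pm(\Phi_t-\Psi\circ S)\preceq o_P(1)\,\Lambda\circ S.$$
As $S$ is invertible, both implications follow for $\Gamma_D(T_t^b)$.

By Lemma 4.3 and (10),
$$\Gamma_D(T_t^b)=\Gamma_D(T_t^\sharp)+o_P(1),\qquad\Gamma(t)=\Gamma^+_{\tilde Q}(T_t^\sharp)+o_P(1).$$
Each quantity on the right equals $\Gamma^+$ computed on the range of $\Pi_1$, with the restriction of $D$ or $\tilde Q$ respectively. For one inequality, restrict a certificate to $\mathbb Rv\oplus\operatorname{range}\Pi_1$ in the first case, and to $u\in\operatorname{range}\Pi_1$ in the second.

For the other inequality, an SOS that is even in $u_0$ can be written as $s_0+u_0^2s_1$, where $s_0,s_1$ are sums of squares of polynomials even in $u_0$. Replace $u_0^2$ by $\|u-\Pi_1u\|^2$ in the first case, and by $u_0^2+\|u-\Pi_1u\|^2$ in the second. Then add the remaining part of the quadratic form, which is SOS.

On the range of $\Pi_1$, (3) gives $D\ge C^{-1}n^{-1/3}I$, whereas $\|\tilde Q-D\|=O(n^{-0.4})$. The two restricted quantities therefore agree up to a factor $1+o(1)$. ◇

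*Proof of Theorem 4.3:* The map $A\mapsto\tilde Q$ is 1-Lipschitz in the Frobenius norm, and $\tilde Q\ge n^{-0.4}I$. A change of Euclidean length $h$ in the coefficients of $w_2$ thus multiplies $\Gamma(t)$ by at most $1+2n^{-0.1}h$. For bounded $t$, a change of length $h$ in the higher coefficients alters $\Gamma(t)$ by $O(n^{-0.6}h)$. Both product laws satisfy a Poincaré inequality with an absolute constant. Hence, along every bounded deterministic sequence of values of $t$,
$$\min(\Gamma(t),2)=\gamma_n(t)+o_P(1),\qquad\gamma_n(t):=\mathbb E\min(\Gamma(t),2).\tag{14}$$

The function $\gamma_n$ is continuous. By (13), it is below 1 on $[0,1]$ for large $n$. At $2t=(3/\vartheta_m)^{1/(m-1)}$, set $u_0=0$ and apply the functional of Lemma 4.2. Since $\operatorname{tr}\tilde Q/n=2+o_P(1)$, this gives $\Gamma(t)\ge1.2-o_P(1)$. Let $t_n$ be the first solution of $\gamma_n(t)=1$, and put $\kappa_n=2t_n$. The stated bounds hold for large $n$; for the remaining $n$ take $\kappa_n=2$.

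Let $\Gamma^\tau(t)$ denote the value of $\Gamma(t)$ after a change $\tau$ of the signs of $f_2,\dots,f_m$. It has the same law as $\Gamma(t)$. For $s\le t$, the form $(t/s)T_s$ is a convex combination of the $2^{m-1}$ sign changes of $T_t$. Therefore
$$\Gamma(s)\le(s/t)\max_\tau\Gamma^\tau(t).\tag{15}$$

a) By (14) and (15), $\Gamma(s)\le(s/t_n)(1+o_P(1))$ simultaneously for all $s\le t_n$. By Lemma 4.1, $t_{min}\le(1-\eta/2)t_n$ whp. Proposition 4.3 shows that $\Phi_s$ is SOS for all $s\le t_{min}$.

b) Apply (14) and (15) with $s=t_n$ and $t=w_0/2$. This gives $\gamma_n(w_0/2)\ge1+\eta-o(1)$, and hence $\Gamma(w_0/2)\ge1+\eta-o_P(1)$. By Proposition 4.1, $\Gamma$ has Lipschitz constant $O_P(1)$ on bounded intervals of $t$. Lemma 4.1 then gives $\Gamma(t_{min})\ge1+\eta-o_P(1)$. By Proposition 4.3, whp $\Phi_{t_{min}}$ is not SOS. ◇

### D. Comparison with the P-relaxation

The P-relaxation behaves very differently on the same instances. The proof is a standard degree reduction, of the kind used for stable preorderings [17].

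*Proposition 4.4:* Let $m\ge2$. If $w_{2m}$ is irreducible and changes sign, then $\hat c^P_{min}=0$. Under Assumption 2.1 with $n\ge3$, this has probability at least $1-2^{1-n}$.

*Proof:* The value $c=0$ is feasible. Suppose $\|x\|^2-c+pw=\sum_ih_i^2$, with $s=\max_i\deg h_i$ as small as possible.

If $s\ge2$, the parts of degree $s$ of the $h_i$ have a sum of squares divisible by $w_{2m}$. Each of them vanishes on the real zeros of $w_{2m}$, and so is divisible by $w_{2m}$ [18, Thm. 4.5.1]. Subtracting multiples of $w$ from the $h_i$ lowers $s$, a contradiction. Thus $s\le1$, which forces $p=0$ and $c\le0$.

For $n\ge3$, the random form $w_{2m}$ is almost surely irreducible. It changes sign whenever the coefficients of the $x_i^{2m}$ do not all have the same sign. ◇

This suggests that many of the positive P-bounds in [1, Tables IV and V] are effects of finite precision.

## V. Conclusions

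For random quadratic distance problems in high dimension with $0<w(0)\le2$, the SOS tests of lowest degree return the exact distance with high probability. In fixed degree at least four, exactness has a sharp threshold in $w(0)$, and the loss for large $w(0)$ follows a power law. Exactness comes from distributing each monomial among the Gram matrix entries according to the spectrum of the quadratic part.

The results on the H-relaxation are asymptotic. They give no probability estimate in the small dimensions tested in [1], and they do not cover constraints with special structure. The thresholds $\kappa_n$ are shown to be bounded. Whether they converge, and whether a limit would depend on the law of the coefficients, remains open.
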